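# Minimax Estimation of Edge Weights in Approximately $K$-separable Gaussian Graphical Models Without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an off-diagonal entry $\Omega_{uv}$ of a $p$-dimensional Gaussian precision matrix from $n$ samples. Call the pair $(u,v)$ $(K,\rho)$-separable if removing at most $K$ nodes splits the rest into a side of $u$ and a side of $v$ whose dependence, apart from the edge $(u,v)$, is at most $\rho$ in canonical correlation. For $K\ge1$ and $n\gtrsim\log p$, we give an estimator whose error, in units of $\sqrt{\Omega_{uu}\Omega_{vv}}$, is of order
$$n^{-1/2}+\frac{K\log p}{n}+\rho .$$
The bound holds for every positive definite covariance matrix, with no condition on eigenvalues, degrees, edge strengths or faithfulness. The estimator does not know $K$, $\rho$ or the split. The rate is minimax optimal when $K\le\min\{p^{1/3},n/\log p\}$ and, if $\rho>0$, $p\ge 2n^2+2$. This estimator takes exponential time. When the eigenvalues of the correlation matrix are bounded above and below, a polynomial-time estimator attains $n^{-1/2}+K\log p/n$ as soon as $K$ nodes meet the indirect $u$–$v$ paths of length $O(\log n)$. Without eigenvalue bounds, we show that long paths cannot be ignored.

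**Keywords:** Gaussian graphical models, separable graphs, minimax rates, exponential weights, debiasing

## 1. Introduction

A Gaussian graphical model describes a distribution $\mathcal N(0,\Sigma)$ by a weighted graph. The weight of the edge $(u,v)$ is the entry $\Omega_{uv}$ of $\Omega=\Sigma^{-1}$, and it vanishes exactly when $X_u$ and $X_v$ are independent given all other variables (Lauritzen (1996)). With fewer samples than variables, some structure is needed to estimate these weights. The usual assumptions are small degrees and bounded eigenvalues.

Soh and Tatikonda (2019) proposed to measure complexity by separators instead. If $K$ nodes meet every indirect path from $u$ to $v$, then $\Omega_{uv}$ is determined by the covariance of $K+2$ variables, whatever the degrees are. The separator is unknown, however. Their algorithms find it by conditional independence tests, so the sample size depends on the smallest nonzero conditional covariance. This quantity is exponentially small in $p$ even for an autoregressive chain. Their bounds also depend on the extreme eigenvalues of $\Sigma$, and the separation has to be exact.

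This leaves open how much separability is worth by itself. We determine the answer up to constants. Our estimators make no attempt to find a separator, and they work in models where even $\Omega_{uu}$ cannot be estimated consistently.

Our contributions are as follows.

- We define an approximate form of separability and prove the upper bound $n^{-1/2}+K\log p/n+\rho$ for every positive definite $\Sigma$ (Theorem 3). The estimator takes exponential time and adapts to the best $(K,\rho)$ for each pair. When $\rho=0$ and a bound on $K$ is known, it gives confidence intervals and structure recovery.
- We prove that all three terms are necessary when $1\le K\le\min\{p^{1/3},n/\log p\}$ and, for the third term, $p\ge2n^2+2$ (Theorem 5). In this range, ill-conditioned models are no harder than well-conditioned ones.
- Under eigenvalue bounds, we give a polynomial-time estimator that needs only the short paths between $u$ and $v$ to be blocked (Theorem 7). Without such bounds, every graph with $n^2$ disjoint paths between the ends of an edge is hard, even if the graph is known (Theorem 8).

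Section 2 sets up notation. Section 3 treats arbitrary covariance matrices, and Section 4 treats local separation. Section 5 gives examples. The proofs are in the appendices.

### 1.1. Related Work

Ren et al. (2015) showed that the minimax rate for one entry is $n^{-1/2}+d\log p/n$ for maximum degree $d$ and bounded spectrum, provided $p\ge d^\nu$ for some $\nu>2$. In linear regression, Bradic et al. (2022) obtained the analogous rate when one of the two relevant regressions is sparse and the other is dense, again with bounded spectrum. In our setting both may be dense.

Misra et al. (2020) recover bounded-degree graphs without eigenvalue conditions. Anandkumar et al. (2012) introduced local separation for structure learning in walk-summable models. Wu et al. (2013) use a min–max test over conditioning sets to handle cancellations in discrete models.

Several of our tools come from earlier work. The debiasing formula (2) is that of Janková and van de Geer (2015, 2017). The column-wise quadratic loss appears in Liu and Luo (2015), exponential weighting of supports in Leung and Barron (2006) and Rigollet and Tsybakov (2011), and the nodewise lasso in Meinshausen and Bühlmann (2006). Lemma 13 is a relative of the degrees-of-freedom adjustments of Bellec and Zhang (2022, 2023) for convex estimators, and it uses their decomposition of the design along one direction. Our version covers a random choice among many convex problems. The first two lower-bound constructions follow Ren et al. (2015).

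## 2. Preliminaries

### 2.1. Linear Algebra

Let $\mathcal W=\{1,\dots,p\}$, and let $e_1,\dots,e_p$ be the standard basis. We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $\langle x,y\rangle_\Sigma=x^T\Sigma y$, with norm $\|\cdot\|_\Sigma$, and define $\|\cdot\|_\Omega$ likewise. The space of vectors supported on $I$ is $\mathbb R^I$, and $\Pi_I$ is the $\Sigma$-orthogonal projection onto it. The column $\omega_u=\Omega e_u$ satisfies
$$\langle\omega_u,y\rangle_\Sigma=y_u,\qquad \|\omega_u\|_\Sigma^2=\Omega_{uu}.\tag{1}$$
We measure errors in units of $\sigma_{uv}=\sqrt{\Omega_{uu}\Omega_{vv}}$. This is the scale of the partial correlation $-\Omega_{uv}/\sigma_{uv}$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.2. Graph Theory

The graph $\mathcal G$ has an edge $(u,v)$ whenever $u\ne v$ and $\Omega_{uv}\neq0$. A path is *indirect* if it has at least two edges. In the terminology of Soh and Tatikonda (2019), $\mathcal G$ is *strongly $K$-separable* if, for each pair of nodes, some set of at most $K$ other nodes meets all indirect paths between them. It is *weakly $K$-separable* if this holds for the non-adjacent pairs.

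### 2.3. Gaussian Graphical Model

For disjoint sets $I,J$, let
$$\varrho(I,J)=\max_{0\ne x\in\mathbb R^I,\;0\neq y\in\mathbb R^J}\frac{|x^T\Omega y|}{\|x\|_\Omega\|y\|_\Omega},$$
with value $0$ if either set is empty. This is the largest canonical correlation between $X_I$ and $X_J$ given all other variables. It cannot increase when $I$ or $J$ shrinks.

**Definition 1** *A split for $(u,v)$ is a partition $(A,S,B)$ of $\mathcal W\setminus\{u,v\}$, with empty parts allowed. Its leak is*
$$\max\{\varrho(A\cup\{u\},B),\ \varrho(A,B\cup\{v\})\}.$$
*The pair is $(K,\rho)$-separable if it has a split with $|S|\le K$ and leak at most $\rho$.*

The two terms condition on $X_{S\cup\{v\}}$ and $X_{S\cup\{u\}}$. These are the two conditionings that Soh and Tatikonda use to recognize an exact separator. Given a split, we write $R=S\cup\{u,v\}$.

**Proposition 2** *The pair $(u,v)$ is $(K,0)$-separable if and only if some set of at most $K$ other nodes meets every indirect $u$–$v$ path.*

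Indeed, zero leak means that no edge other than $(u,v)$ joins $A\cup\{u\}$ to $B\cup\{v\}$. Conversely, given such a set $S$, take $A$ to be the union of the components of $\mathcal G-R$ that contain a neighbor of $u$.

### 2.4. Sample Covariance

We observe $n$ independent samples of $\mathcal N(0,\Sigma)$. We arrange them in three independent $m\times p$ matrices $\mathbf X^{(0)},\mathbf X,\mathbf X^{(2)}$, where $m=\lfloor n/3\rfloor$. Fix a failure probability $\epsilon\in(0,1/2)$ and set
$$\ell=\log(pn/\epsilon),\qquad \widehat\Sigma=(\mathbf X^{(2)})^T\mathbf X^{(2)}/m.$$
Both of our algorithms compute a vector $a^u$ for each node from the first two matrices, and then return
$$\widehat\Omega_{uv}=a^u_v+a^v_u-(a^u)^T\widehat\Sigma a^v.\tag{2}$$
By (1),
$$\widehat\Omega_{uv}-\Omega_{uv}=-(a^u)^T(\widehat\Sigma-\Sigma)a^v-\langle a^u-\omega_u,\ a^v-\omega_v\rangle_\Sigma.\tag{3}$$
Given $a^u$ and $a^v$, the first term is a centered average. We call the second term the bias.

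## 3. Approximately $K$-separable Gaussian graphical models

The bias is usually bounded by the product of the two estimation errors. When the columns are dense, neither error need be small. We instead make the two errors nearly orthogonal.

For each node we draw a support at random, favoring good fit and small size. The support drawn for $u$ may be much larger than $K$. Nevertheless, it contains few nodes from the side of $v$: once $S$ is added, such nodes behave almost like noise. Adding these few nodes to $R$, for both $u$ and $v$, gives a small set $U$. Up to the leak, the two errors interact only through $\mathbb R^U$.

It remains to make both errors small on every small set $U$. For this we add a known noise vector $\xi$ to the loss. The inner product of $\xi$ with the residual measures overfitting, and rescaling by it removes the effect.

**Algorithm 1:** Estimating edge weights for arbitrary $\Sigma$

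**Input:** The samples and $\epsilon$.

1. Set $k=\lfloor m/(64\ell)\rfloor$, $\beta=2^{-11}$ and $\Lambda=2^{11}\ell$. Draw $\xi\sim\mathcal N(0,\mathrm{Id}_m)$.
2. For each node $u$:
   - Let $s_u$ be the maximum of $\sqrt m\,|y_u|/\|\mathbf X^{(0)}y\|$ over $y\ne0$ with at most $k$ nonzero entries.
   - For each $T\subseteq\mathcal W$ with $|T|\le k$, let $a_T$ be the minimizer and $F(T)$ the minimum of
   $$\|\xi+\mathbf Xa\|^2-2m\,a_u/s_u,\qquad a\in\mathbb R^T.$$
   - Draw $T_u$ among these sets with probability proportional to $w(T)=\exp(-\beta F(T)-\Lambda|T|)$.
   - Set $q=\xi^T(\xi+\mathbf Xa_{T_u})/m$ and $a^u=s_u\,q\,a_{T_u}$.
3. Output (2) for every pair.

**Theorem 3** *Let $n\ge C\ell$, let $\Sigma$ be any positive definite matrix, and let $(u,v)$ be $(K,\rho)$-separable. With probability at least $1-\epsilon$, Algorithm 1 satisfies*
$$|\widehat\Omega_{uv}-\Omega_{uv}|\le C\sigma_{uv}\left(\sqrt{\frac{\log(1/\epsilon)}{n}}+\frac{(K+2)\ell}{n}+\rho\right)\tag{4}$$
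*and $s_us_v\le4\sigma_{uv}$. If $\rho=0$ and $n\ge C(K+2)\ell$, then $\sigma_{uv}$ may be replaced by $s_us_v$ in (4). With $\log(p/\epsilon)$ in place of $\log(1/\epsilon)$, these statements hold simultaneously for all pairs, each with its own $K$ and $\rho$.*

Since $s_us_v$ is observed, the case $\rho=0$ gives a finite-sample confidence interval. It also gives a rule for selecting edges.

**Corollary 4** *Let $n\ge C(K+2)\ell$, and declare $(u,v)$ an edge when*
$$|\widehat\Omega_{uv}|>Cs_us_v\left(\sqrt{\log(p/\epsilon)/n}+(K+2)\ell/n\right).$$
*The following hold with probability at least $1-\epsilon$. If $\mathcal G$ is weakly $K$-separable, no false edge is declared. If $\mathcal G$ is strongly $K$-separable, every edge with $|\Omega_{uv}|\ge\kappa\sigma_{uv}$ is declared, provided that, for a sufficiently large absolute constant $C'$,*
$$n\ge C'\left(\kappa^{-2}\log(p/\epsilon)+\kappa^{-1}(K+2)\ell\right).$$

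The corollary follows because the threshold is the simultaneous error bound, and the last condition makes it smaller than $\kappa\sigma_{uv}/2$.

**Theorem 5** *Let $p\ge3$, $1\le K\le\min\{p^{1/3},n/\log p\}$ and $0\le\rho\le1$. If $\rho>0$, assume also that $p\ge2n^2+2$. For every estimator there is a $\Sigma$ with eigenvalues in $[1/2,3/2]$ such that $(1,2)$ is $(K,\rho)$-separable and*
$$\mathbb P\left(|\widehat\Omega_{12}-\Omega_{12}|\ge c\,\sigma_{12}\Big(n^{-1/2}+\frac{K\log p}{n}+\rho\Big)\right)\ge c .$$
*If $\rho=0$, the graph can be taken to be strongly $K$-separable.*

Some remarks:

- The two bounds match for fixed $\epsilon$. We may assume $K+2\le p$. If $n\le p^4$, then $\log n\le4\log p$. Otherwise $(K+2)\log n/n\le Cn^{-1/2}$. So the $\log n$ in $\ell$ does not affect the rate.
- For $\rho=0$ and in the range of Theorem 5, the rate $n^{-1/2}$ is attainable if and only if $K=O(\sqrt n/\log p)$.
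- Algorithm 1 enumerates up to $e^{O(n)}$ supports, and its constants are not optimized. Its purpose is to determine the statistical limit.

### 3.1. Comparisons to existing work

- *Separable models.* Theorem 12 of Soh and Tatikonda (2019) gives error of order $\sqrt{K\log p/n}$ once a correct separator has been found, with constants that depend on the spectrum. Theorem 3 improves the rate and needs neither the separator nor the spectrum.
- *Bounded degree.* A pair is $(d,0)$-separable if either of its nodes has degree at most $d$. Theorem 3 therefore contains the rate of Ren et al. (2015) for bounded-degree graphs, without their eigenvalue bounds. Their estimator is computationally and asymptotically efficient, and we claim neither property for Algorithm 1.
- *Structure learning.* Misra et al. (2020) use $O(\kappa^{-2}d\log p)$ samples for degree $d$. Corollary 4 uses $O((\kappa^{-2}+\kappa^{-1}K)\log p)$ samples, where $K\le d$.

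## 4. Locally separable Gaussian graphical models

In a well-conditioned model, dependence decays along paths. We show that only short paths then have to be blocked, and that a convex method suffices. The next definition is a pairwise form of the local separation property of Anandkumar et al. (2012).

**Definition 6** *For an integer $\gamma\ge1$, the pair $(u,v)$ is locally $K$-separable at radius $\gamma$ if some set of at most $K$ other nodes meets every indirect $u$–$v$ path with fewer than $2\gamma$ edges.*

**Algorithm 2:** Estimating edge weights in polynomial time

**Input:** The samples and $\epsilon$.

1. Divide each variable by its root mean square in $\mathbf X^{(0)}$. Set $\lambda=C_0\sqrt{\ell/m}$ for a large absolute constant $C_0$. Draw $\xi\sim\mathcal N(0,\mathrm{Id}_m)$.
2. For each node $u$:
   - Let $\theta$ minimize $\|\xi+\mathbf X\theta\|^2+2m\lambda\sum_{j\neq u}|\theta_j|$ subject to $\theta_u=1$.
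   - Set $r=\xi+\mathbf X\theta$, $\tau=(\mathbf Xe_u)^Tr/\xi^Tr$ and $a^u=\theta/\tau$. If this is undefined, set $a^u=0$.
3. Compute (2) for every pair and return to the original units.

The cost is $p$ lasso fits and a few matrix products. Constants with subscript $M$ depend only on $M$.

**Theorem 7** *Suppose the correlation matrix has eigenvalues in $[1/M,M]$, that $n\ge C_M\ell$, and that $(u,v)$ is locally $K$-separable at radius $\gamma$. With probability at least $1-\epsilon$, Algorithm 2 satisfies*
$$|\widehat\Omega_{uv}-\Omega_{uv}|\le C_M\sigma_{uv}\left(\sqrt{\frac{\log(1/\epsilon)}{n}}+\frac{(K+2)\ell}{n}+e^{-\gamma/(5M^2)}\right).$$
*Let $\widehat V$ be the sample variance of $(x^Ta^u)(x^Ta^v)$ over the rows $x$ of $\mathbf X^{(2)}$, expressed in the units of $\Omega_{uv}^2$. Consider any sequence of such models with $M$ fixed, $\epsilon=1/n$, $(K+2)\log(pn)=o(\sqrt n)$ and $\gamma\ge5M^2\log n$. Then*
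$$\sqrt{m/\widehat V}\,(\widehat\Omega_{uv}-\Omega_{uv})\to\mathcal N(0,1)\quad\text{in distribution}.$$

The algorithm does not know $K$, $\gamma$ or $M$, and walk-summability is not assumed. The eigenvalue condition cannot be dropped, as the next result shows.

**Theorem 8** *Let $\mathcal H$ be any graph that contains the edge $(u,v)$ and $N\ge1$ internally disjoint indirect $u$–$v$ paths, of any lengths. For every estimator, even one that knows $\mathcal H$, there is a $\Sigma$ whose graph is a subgraph of $\mathcal H$ such that*
$$\mathbb P\left(|\widehat\Omega_{uv}-\Omega_{uv}|\ge c\,\sigma_{uv}\min\{1,\sqrt N/n\}\right)\ge c.$$

## 5. Discussion

*Two overlapping cliques.* Take two cliques of about $p/2$ nodes that share $K$ nodes. Join a non-shared node $u$ of the first to a non-shared node $v$ of the second. The model has order $p^2$ free parameters and may be arbitrarily close to singular. Theorem 3 estimates $\Omega_{uv}$ at rate $n^{-1/2}$ whenever $(K+2)\log p=O(\sqrt n)$. In contrast, $\Omega_{uu}$ cannot be estimated consistently when $p\ge 2n^2+2$, even for $K=0$. This follows from the third construction in Appendix C.1 with $t=0$.

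*The complete graph.* Now fill in all missing edges of that example, keeping the leak $O(n^{-1/2})$. No exact separator with fewer than $p-2$ nodes remains, but the rate is unchanged.

*Hubs joined by long paths.* Join adjacent nodes $u,v$ by $n^2$ disjoint paths of length at least $2\lceil5M^2\log n\rceil$, with $p$ polynomial in $n$. Under the eigenvalue bound $M$, Theorem 7 gives normal confidence intervals of length $O(\sigma_{uv}n^{-1/2})$. Without it, Theorem 8 rules out uniform consistency on the same graph.

## 6. Conclusion

In the range of Theorem 5, the minimax error for an edge weight is determined by the size and the leak of a split. Degrees, eigenvalues and faithfulness play no part in it. We do not know whether the rate of Theorem 3 can be attained in time $p^{O(K)}$. We have also not determined the exact rate when $K$ exceeds $p^{1/3}$, or the exact cost of the leak when $p\ll n^2$.

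## Appendix A. Bias bounds based on the exact covariance matrix

### A.1 Geometry of a split

**Lemma 9** *Let $(I,U,J)$ partition $\mathcal W$, and let $x\in\mathbb R^{I\cup U}$ and $y\in\mathbb R^{J\cup U}$. Then*
$$|\langle x-\Pi_Ux,\ y-\Pi_Uy\rangle_\Sigma|\le\varrho(I,J)\,\|x-\Pi_Ux\|_\Sigma\,\|y-\Pi_Uy\|_\Sigma.$$

**Proof** The inner product and the squared norms are covariances conditional on $X_U$. The conditional covariance matrix of $X_{I\cup J}$ is the inverse of the principal submatrix $\Omega_{I\cup J}$.

Change bases within $I$ and within $J$ so that the diagonal blocks of this submatrix are identities and its off-diagonal block is diagonal. The entries $d_i$ of that block satisfy $|d_i|\le\varrho(I,J)$. The inverse then consists of $1\times1$ blocks and of $2\times2$ blocks with correlation $-d_i$. The claim follows from Cauchy–Schwarz. ∎

**Lemma 10** *Let $(A,S,B)$ have leak $\rho\le1/2$. For $x\in\mathbb R^B$, define*
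$$Lx=x-\Pi_{S\cup\{v\}}x,\qquad L'x=\Pi_{A\cup R}Lx,\qquad L''x=x-\Pi_{A\cup R}x.$$
*Then $Lx=L'x+L''x$, $(Lx)_u=0$ and $\|L'x\|_\Sigma\le2\rho\|L''x\|_\Sigma$. Moreover,*
$$\|\omega_u-\Pi_{A\cup R}\,\omega_u\|_\Sigma\le2\rho\sqrt{\Omega_{uu}}.$$

**Proof** The first two claims follow from the definitions. Lemma 9 with $I=A\cup\{u\}$ and $J=B$ gives $|\langle y,Lx\rangle_\Sigma|\le\rho\|y\|_\Sigma\|Lx\|_\Sigma$ for all $y\in\mathbb R^{A\cup R}$. Hence $\|L'x\|_\Sigma\le\rho\|Lx\|_\Sigma$. Since $L'x$ and $L''x$ are orthogonal, the third claim follows.

By (1), $\langle\omega_u,Lx\rangle_\Sigma=0$. Therefore
$$|\langle\omega_u,L''x\rangle_\Sigma|=|\langle\omega_u,L'x\rangle_\Sigma|\le2\rho\sqrt{\Omega_{uu}}\,\|L''x\|_\Sigma.$$
The vectors $L''x$ fill the orthogonal complement of $\mathbb R^{A\cup R}$, which proves the last claim. ∎

**Lemma 11** *Let $(A,S,B)$ have leak $\rho\le1/2$. Let $U\supseteq R$, $a\in\mathbb R^{A\cup U}$ and $b\in\mathbb R^{B\cup U}$. Put $d=a-\omega_u$ and $d'=b-\omega_v$. If $\|d\|_\Sigma\le D\sqrt{\Omega_{uu}}$ and $\|d'\|_\Sigma\le D\sqrt{\Omega_{vv}}$ with $D\ge1$, then*
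$$|\langle d,d'\rangle_\Sigma|\le\|\Pi_Ud\|_\Sigma\|\Pi_Ud'\|_\Sigma+5D^2\rho\,\sigma_{uv}.$$

**Proof** Let $\bar d=\Pi_{A\cup U}d$ and $\bar d'=\Pi_{B\cup U}d'$. By Lemma 10,
$$\|d-\bar d\|_\Sigma=\|\omega_u-\Pi_{A\cup U}\omega_u\|_\Sigma\le2\rho\sqrt{\Omega_{uu}},$$
and symmetrically for $d'$. So replacing $(d,d')$ by $(\bar d,\bar d')$ changes the inner product by at most $4D\rho\sigma_{uv}$.

Now apply Lemma 9 to $\bar d,\bar d'$, with $I=A\setminus U$ and $J=B\setminus U$. It shows that $\langle\bar d,\bar d'\rangle_\Sigma$ is within $D^2\rho\sigma_{uv}$ of $\langle\Pi_Ud,\Pi_Ud'\rangle_\Sigma$. ∎

### A.2 Local separation

In this subsection, $g_I$ denotes $g$ with its entries outside $I$ set to zero.

**Lemma 12** *Let $\Sigma$ have eigenvalues in $[1/(2M),2M]$, and let $(u,v)$ be locally $K$-separable at radius $\gamma$. Suppose that $\|a\|_\Sigma\le C_M$ and that $g=\Sigma a-e_u$ satisfies*
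$$\|g\|_\infty\le6M\lambda,\qquad a_jg_j\le-\tfrac{\lambda}{36}|a_j|\quad(j\ne u).\tag{5}$$
*Suppose the same for $b$ and $h=\Sigma b-e_v$, with $v$ in place of $u$. Then*
$$|\langle a-\omega_u,b-\omega_v\rangle_\Sigma|\le C_M\big((K+2)\lambda^2+e^{-\gamma/(5M^2)}\big).$$

**Proof** The quantity to be bounded is $|g^T\Omega h|$.

*Step 1: reduction to a separator.* Consider any split of zero leak, with sides $A,B$ and remaining nodes $R$. We have $a=\Omega(e_u+g)$, and no edge joins $B$ to $A\cup\{u\}$. Hence $g_B^Ta=g_B^T\Omega(g_B+g_R)$, and
$$\|g_R+g_B\|_\Omega^2=\|g_R\|_\Omega^2+2g_B^Ta-\|g_B\|_\Omega^2\le\|g_R\|_\Omega^2-\tfrac{\lambda}{18}\|a_B\|_1.$$
Thus $\|g_R+g_B\|_\Omega\le\|g_R\|_\Omega$ and $\lambda\|a_B\|_1\le18\|g_R\|_\Omega^2$. The same holds for $h,b,A$.

The zeros of $\Omega$ also give
$$g^T\Omega h=h_B^Ta+g_A^Tb+(h_A+h_R)^T\Omega(g_R+g_B).$$
Combining these facts with (5),
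$$|g^T\Omega h|\le C_M(\|g_R\|^2+\|h_R\|^2).\tag{6}$$

*Step 2: decay.* Let $S$ be the set from Definition 6. Put $S'=S\cup\{v\}$ and $y=\Sigma a$. Let $F_i$ be the set of nodes at distance at least $i$ from $u$ in $\mathcal G-S'$, including those at infinite distance. Put $E_i=\|y_{F_i}\|^2$.

For $i\ge1$, the vector $y$ agrees with $g$ on $F_i\cup S'$. By (5), $y_{F_i}^T\Omega y=g_{F_i}^Ta\le0$. All neighbors of $F_i$ lie in $F_{i-1}\cup S'$, so Cauchy–Schwarz gives
$$\|y_{F_i}\|_\Omega\le\|y_{F_{i-1}\setminus F_i}+g_{S'}\|_\Omega .$$
With $\nu=4M^2$, this implies $E_i\le\nu(E_{i-1}-E_i+\|g_{S'}\|^2)$. We move $\nu E_i$ to the left and iterate, as in the classical hole-filling argument. Since $E_0\le C_M$,
$$\|g_{F_\gamma}\|^2\le\Big(\frac{\nu}{1+\nu}\Big)^\gamma E_0+\nu\|g_{S'}\|^2\le C_M\big(e^{-\gamma/(5M^2)}+(K+2)\lambda^2\big).\tag{7}$$
The same bound holds for $h$ on the nodes at distance at least $\gamma$ from $v$ in $\mathcal G-(S\cup\{u\})$.

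*Step 3: completing the separator.* Let $D=F_\gamma\setminus F_{\gamma+1}$, and consider an indirect $u$–$v$ path that avoids $S$. By Definition 6, its last interior node has distance at least $2\gamma-1\ge\gamma$ from $u$ in $\mathcal G-S'$. So the path meets $D$, and $S\cup D$ gives a split of zero leak.

Every node of $D$ has distance at least $\gamma$ from $v$ in $\mathcal G-(S\cup\{u\})$. Otherwise, joining two shortest paths would yield an indirect $u$–$v$ path that avoids $S$ and has fewer than $2\gamma$ edges. Hence (7) bounds both $\|g_D\|^2$ and $\|h_D\|^2$. Apply (6) with $R=S\cup D\cup\{u,v\}$. ∎

## Appendix B. Sample Analysis

Call an event *negligible* if its probability is at most $Ce^{-3\ell}$. Since $n\ge C\ell$, a union of $O(p^2)$ negligible events has probability at most $\epsilon/2$.

An $m\times j$ standard Gaussian matrix with $j\le m$ has all its singular values within $\sqrt j+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek (2001)). Take $t=\sqrt m/4$, and note that $p^k\le e^{m/64}$. Then for any fixed family of at most $p^k$ subspaces of dimension at most $k$, outside a negligible event,
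$$\tfrac12\sqrt m\,\|y\|_\Sigma\le\|\mathbf Xy\|\le2\sqrt m\,\|y\|_\Sigma\quad\text{on every subspace in the family.}\tag{8}$$
No condition on $\Sigma$ is needed for this.

### B.1 A rotation lemma

**Lemma 13** *Let $f_1,\dots,f_J:\mathbb R^p\to\mathbb R\cup\{\infty\}$ be non-random closed proper convex functions. Suppose each $Q_j(a)=\|\xi+\mathbf Xa\|^2+f_j(a)$ almost surely has bounded sublevel sets. Let $a_j$ be a minimizer and $F_j$ the minimum. Draw $\hat\jmath$ with probabilities $\pi(j)\propto e^{-\beta F_j}$, where $0<\beta\le1$. Fix $y$ with $\|y\|_\Sigma=1$, and put*
$$z=\mathbf Xy,\qquad r=\xi+\mathbf Xa_{\hat\jmath},\qquad q=\xi^Tr/m,\qquad t=\langle a_{\hat\jmath},y\rangle_\Sigma.$$
*For $x\ge1$, the probability that $\|\xi\|,\|z\|\le2\sqrt m$, $\|r\|\le8\sqrt m$, $|t|\le m$ and*
$$|z^Tr/m-qt|>50(1+|t|)\sqrt{x/m}\tag{9}$$
*all hold is at most $Cm^2e^{-x}$.*

**Proof** The matrix $\mathbf Y=\mathbf X-z(\Sigma y)^T$ is independent of $(z,\xi)$, and $\mathbf Xa=\langle a,y\rangle_\Sigma z+\mathbf Ya$. Let $h=1/(100m)$. For $\alpha\in h\mathbb Z\cap[-m,m]$, define
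$$r_\alpha(a)=\xi+\alpha z+\mathbf Ya,\qquad\mathcal C_\alpha=\{a:|\langle a,y\rangle_\Sigma-\alpha|\le h,\ \|r_\alpha(a)\|\le9\sqrt m\}.$$
Let $F_{j,\alpha}$ be the infimum of $Q_{j,\alpha}(a)=\|r_\alpha(a)\|^2+f_j(a)$ over $\mathcal C_\alpha$. On this set $Q_{j,\alpha}$ differs from $Q_j$ by a bounded amount, so a finite infimum is attained. The value $r_{j,\alpha}$ of $r_\alpha$ at a minimizer is unique by strict convexity. Let $\pi_\alpha(j)\propto e^{-\beta F_{j,\alpha}}$, with $\pi_\alpha=0$ if every $F_{j,\alpha}$ is infinite.

Both $\pi_\alpha$ and $r_{j,\alpha}$ are functions of $(\xi+\alpha z,\mathbf Y)$. The vector $z-\alpha\xi$ is independent of this pair and has law $\mathcal N(0,(1+\alpha^2)\mathrm{Id}_m)$. Hence
$$\mathbb E\sum_j\pi_\alpha(j)\,\mathbf 1\Big\{|(z-\alpha\xi)^Tr_{j,\alpha}|>13(1+|\alpha|)\sqrt{xm}\Big\}\le2e^{-x}.\tag{10}$$

Suppose $\|z\|\le2\sqrt m$. On $\mathcal C_\alpha$ we have $\|\xi+\mathbf Xa-r_\alpha(a)\|\le2h\sqrt m$, so the two objectives differ by at most $36hm+4h^2m\le1$. In particular, $F_{i,\alpha}\ge F_i-1$ for every $i$.

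Call $j$ *bad for $\alpha$* if the event in the lemma holds when $\hat\jmath=j$, and $\alpha$ is a grid point nearest to $t$. In that case $a_j\in\mathcal C_\alpha$ and
$$F_{j,\alpha}\le Q_{j,\alpha}(a_j)\le F_j+1\le F_{j,\alpha}+2.$$
It follows that $\pi(j)\le e^2\pi_\alpha(j)$.

Evaluating $Q_{j,\alpha}$ at the midpoint of $a_j$ and a minimizer gives
$$\|r_\alpha(a_j)-r_{j,\alpha}\|^2\le2\big(Q_{j,\alpha}(a_j)-F_{j,\alpha}\big)\le4.$$
Therefore $\|r-r_{j,\alpha}\|\le3$, and
$$|(z-t\xi)^Tr-(z-\alpha\xi)^Tr_{j,\alpha}|\le16hm+6(1+|\alpha|)\sqrt m\le7(1+|\alpha|)\sqrt m.$$
By (9), $|(z-t\xi)^Tr|>25(1+|\alpha|)\sqrt{xm}$. So the indicator in (10) equals one for every bad $j$.

Thus $\hat\jmath$ is bad for $\alpha$ with probability at most $2e^2e^{-x}$. Summing over the at most $201m^2$ grid points completes the proof. ∎

### B.2 Errors on small sets

**Lemma 14** *Fix $u$ in Algorithm 1. Outside a negligible event, $s_u\le2\sqrt{\Omega_{uu}}$, $\|a^u\|_\Sigma\le192s_u$, $|T_u|\le k/2$, and*
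$$\|\Pi_U(a^u-\omega_u)\|_\Sigma\le Cs_u\sqrt{|U|\ell/m}\qquad\text{for all $U$ with }|U|\le k/2.$$

**Proof** Condition on a matrix $\mathbf X^{(0)}$ that satisfies (8) for all $k$-sparse vectors. By (1), $s_u\le2\sqrt{\Omega_{uu}}$. By the definition of $s_u$, the functional $\phi(y)=y_u/s_u$ satisfies $|\phi(y)|\le2\|y\|_\Sigma$ on $k$-sparse vectors.

Let $\mathcal E$ be the event that $\|\xi\|\le2\sqrt m$ and that $\mathbf X$ satisfies (8) for all $k$-sparse vectors. Its complement is negligible, and we work on $\mathcal E$.

*Norms.* Put $r_T=\xi+\mathbf Xa_T$. The optimality condition is
$$r_T^T\mathbf Xy=m\phi(y)\qquad(y\in\mathbb R^T).\tag{11}$$
Taking $y=a_T$ gives $\|\mathbf Xa_T\|^2=m\phi(a_T)-\xi^T\mathbf Xa_T\le6\sqrt m\|\mathbf Xa_T\|$. It also gives $F(T)=\|\xi\|^2-\|\mathbf Xa_T\|^2$. Hence, for all $|T|\le k$,
$$\|a_T\|_\Sigma\le12,\qquad\|r_T\|\le8\sqrt m,\qquad F(\emptyset)-F(T)\le36m.\tag{12}$$
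In particular, $|q|\le16$ and $\|a^u\|_\Sigma\le192s_u$.

*Size.* Our constants satisfy $\Lambda k\ge16m$ and $2p\le e^{\Lambda/4}$. Comparing with $w(\emptyset)$, the probability of drawing a set larger than $k/2$ is at most
$$\sum_{j>k/2}p^je^{36\beta m-\Lambda j}\le2e^{-5m}.$$

*Near-optimality.* Let $U\neq\emptyset$, with $|T|,|U|\le k/2$. If $\beta(F(T)-F(T\cup U))>2\Lambda|U|$, then $w(T)\le e^{-\Lambda|U|}w(T\cup U)$. Each set arises as $T\cup U$ from at most $2^{|U|}$ sets $T$. So the probability of drawing such a $T$, for any $U$, is at most $\sum_{j\ge1}(2pe^{-\Lambda})^j$. This is negligible.

Outside that event, let $r=r_{T_u}$, and take $y\in\mathbb R^U$ with $\|y\|_\Sigma=1$. Moving optimally from $a_{T_u}$ along $y$ lowers the objective by $(r^T\mathbf Xy-m\phi(y))^2/\|\mathbf Xy\|^2$. This decrease is at most $2\Lambda|U|/\beta$, so
$$|r^T\mathbf Xy/m-\phi(y)|\le C\sqrt{|U|\ell/m}.\tag{13}$$

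*Passing to $\Sigma$.* Apply Lemma 13 with $f_T(a)=-2m\phi(a)+\Lambda|T|/\beta$ on $\mathbb R^T$, and $f_T=\infty$ elsewhere. Take $x=10|U|\ell$. Let $y$ range over a $1/2$-net of the $\Sigma$-unit sphere of $\mathbb R^U$ with at most $5^{|U|}$ points.

The side conditions of the lemma hold on $\mathcal E$ by (12). The total failure probability, over all $U$ and all net points, is at most $Cm^2\sum_{j\ge1}(5p)^je^{-10j\ell}$, which is negligible. The norm of a linear functional is at most twice its largest absolute value on the net. So for all unit $y\in\mathbb R^U$,
$$|r^T\mathbf Xy/m-q\langle a_{T_u},y\rangle_\Sigma|\le C\sqrt{|U|\ell/m}.$$
Combine this with (13), multiply by $s_u$, and use $y_u=\langle\omega_u,y\rangle_\Sigma$. ∎

### B.3 Few selected nodes lie on the far side

**Lemma 15** *Fix a split for $(u,v)$ with leak $\rho\le1/2$ and $|R|\le k/2$. Outside a negligible event,*
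$$|T_u\cap B|\le3|R|+6\rho^2m/\Lambda.$$

**Proof** Condition on $\mathbf X^{(0)}$ as before, and use the notation of Lemma 10. Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event that (8) holds on $L'(\mathbb R^J)$ for all $J\subseteq B$ with $|J|\le k$. The complement of $\mathcal E'$ is negligible.

Let $\mathcal F$ be generated by $\xi$ and the columns of $\mathbf X$ in $A\cup R$. Call $T_0$ a *base* if $R\subseteq T_0\subseteq A\cup R$ and $|T_0|\le k$. For a base $T_0$ and a nonempty $J\subseteq B$, put
$$\chi(T_0,J)=\max_{0\ne x\in\mathbb R^J}\frac{(r_{T_0}^T\mathbf XL''x)^2}{\|r_{T_0}\|^2\,\|L''x\|_\Sigma^2}.$$
Both $w(T_0)$ and $r_{T_0}$ are $\mathcal F$-measurable, and $r_{T_0}\neq0$ almost surely. The vectors $\mathbf XL''x$ are jointly independent of $\mathcal F$, because $L''x$ is $\Sigma$-orthogonal to $\mathbb R^{A\cup R}$. So, given $\mathcal F$, the variable $\chi(T_0,J)$ is chi-squared with $|J|$ degrees of freedom.

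Suppose $|T_0\cup J|\le k$. Every vector in $\mathbb R^{T_0\cup J}$ has the form $a_{T_0}+d+Lx$, with $d\in\mathbb R^{T_0}$ and $x\in\mathbb R^J$. By (11) and $\phi(Lx)=0$, its objective value is
$$F(T_0)+2r_{T_0}^T\mathbf XLx+\|\mathbf X(d+Lx)\|^2.$$
On $\mathcal E'$, the last term is at least $(m/4)\|d+Lx\|_\Sigma^2\ge(m/4)\|L''x\|_\Sigma^2$. Lemma 10 and (12) give
$$|r_{T_0}^T\mathbf XLx|\le\big(8\sqrt{m\chi(T_0,J)}+32\rho m\big)\|L''x\|_\Sigma.$$
Minimizing over $\|L''x\|_\Sigma$ yields $F(T_0)-F(T_0\cup J)\le512\chi(T_0,J)+8192\rho^2m$. Hence
$$w(T_0\cup J)\le w(T_0)\exp\big(-\Lambda|J|+\chi(T_0,J)/4+4\rho^2m\big).\tag{14}$$

For $|T|\le k/2$ we have $w(T)\le e^{\Lambda|R|}w(T\cup R)$. The set $T\cup R$ is the union of a base and $J=T\cap B$, and it arises from at most $2^{|R|}$ sets $T$. Let $Z_0$ be the total weight of all bases. It is $\mathcal F$-measurable and is at most the total weight of all sets.

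By (14), on $\mathcal E'$ the probability of drawing a set with $|T|\le k/2$ and $|T\cap B|=j\ge1$ is at most
$$(2e^\Lambda)^{|R|}\,e^{4\rho^2m-\Lambda j}\sum_{T_0}\frac{w(T_0)}{Z_0}\sum_{J\subseteq B,\,|J|=j}e^{\chi(T_0,J)/4}.$$
Since $\mathbb E[e^{\chi(T_0,J)/4}\mid\mathcal F]=2^{j/2}$, the expectation of this expression is at most
$$(2e^\Lambda)^{|R|}e^{4\rho^2m}(2pe^{-\Lambda})^j\le\exp\big(\tfrac54\Lambda|R|+4\rho^2m-\tfrac34\Lambda j\big).$$
The sum over $j>3|R|+6\rho^2m/\Lambda$ is at most $2e^{-\Lambda|R|}$. The event $|T_u|>k/2$ is negligible by Lemma 14. ∎

### B.4 Proof of Theorem 3

**Proof** For each pair, fix two splits. The first minimizes $|R|\ell/n+\text{leak}$. The second minimizes $|R|$ among splits of zero leak. Apply Lemma 14 to all nodes, and Lemma 15 to these splits in both orientations. All conclusions hold with probability at least $1-\epsilon/2$. In particular, $\|a^u-\omega_u\|_\Sigma\le385\sqrt{\Omega_{uu}}$ for every $u$.

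Consider one of the fixed splits, with leak $\rho$. If $\rho>1/2$ or $|R|>k/28$, then $|R|\ell/n+\rho\ge c$. In that case Cauchy–Schwarz bounds the bias by $C\sigma_{uv}(|R|\ell/n+\rho)$.

Otherwise, put
$$U=R\cup(T_u\cap B)\cup(T_v\cap A).$$
By Lemma 15 and $\Lambda k\ge16m$,
$$|U|\le7|R|+12\rho^2m/\Lambda\le k/2.$$
Also $a^u\in\mathbb R^{A\cup U}$ and $a^v\in\mathbb R^{B\cup U}$. Lemma 14 holds for all small sets at once, so it applies to this random $U$. Lemma 11 then gives
$$|\langle a^u-\omega_u,a^v-\omega_v\rangle_\Sigma|\le Cs_us_v\big(|R|\ell/m+\rho^2\big)+C\rho\,\sigma_{uv}.\tag{15}$$
If the pair is $(K,0)$-separable and $n\ge C(K+2)\ell$, then the second split has $|R|\le k/28$. So (15) applies to it with $\rho=0$.

Finally, condition on the vectors $a^u$. The first term in (3) is then an average of $m$ independent centered variables with sub-exponential norm at most $C\|a^u\|_\Sigma\|a^v\|_\Sigma$. By Bernstein's inequality (Vershynin (2018)), for $0<x\le m$,
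$$|(a^u)^T(\widehat\Sigma-\Sigma)a^v|\le C\|a^u\|_\Sigma\|a^v\|_\Sigma\sqrt{x/m}\tag{16}$$
except with probability $2e^{-x}$. Take $x=\log(4/\epsilon)$ for one pair, or $x=\log(4p^2/\epsilon)$ for all pairs. The bounds $\|a^u\|_\Sigma\le192s_u$ and $s_us_v\le4\sigma_{uv}$ complete the proof. ∎

### B.5 Proof of Theorem 7

**Proof** The claims are invariant under rescaling, so we condition on $\mathbf X^{(0)}$ and use the rescaled variables. Outside a negligible event, $1/2\le\Sigma_{jj}\le2$ for all $j$. The eigenvalues of $\Sigma$ then lie in $[1/(2M),2M]$. Put $\eta=\sqrt{\ell/m}$. The sample size condition lets us assume $\lambda\le1/M$.

By Bernstein's inequality, outside a negligible event, $\|\xi\|\le2\sqrt m$ and, for all $j$,
$$\big|\|\xi\|^2/m-1\big|\le C\eta,\qquad\|\mathbf Xe_j\|^2\le2m\Sigma_{jj},\qquad|\xi^T\mathbf Xe_j|\le C\eta m.$$
Comparing $\theta$ with $e_u$ gives $\|r\|\le4\sqrt m$ and $\|\theta\|_1\le9/\lambda$. For large $C_0$, it follows that $\|\theta\|_\Sigma\le m$, and that $q=\xi^Tr/m$ satisfies $|q-1|\le C\eta(1+9/\lambda)\le1/4$.

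Put $t=\Sigma\theta$ and $\mu=\mathbf X^Tr/m$, so that $\|\mu\|_\infty\le8$. Apply Lemma 13 with a single convex function, $y=e_j/\sqrt{\Sigma_{jj}}$ and $x=10\ell$. Outside a negligible event, $|\mu_j-qt_j|\le C\eta(1+|t_j|)$ for all $j$. For large $C_0$ we have $C\eta\le1/4$. This first gives $|t_j|\le17$, and then
$$|\mu_j-qt_j|\le\lambda/8\qquad(j\in\mathcal W).$$

For $j\neq u$, optimality gives $|\mu_j|\le\lambda$ and $\theta_j\mu_j=-\lambda|\theta_j|$. Hence $|t_j|\le2\lambda$ and $\theta_jt_j\le-\lambda|\theta_j|/2$. Using (1),
$$t_u=\|\theta\|_\Sigma^2-\sum_{j\ne u}\theta_jt_j\ge\|\theta\|_\Sigma^2\ge\frac1{\Omega_{uu}}\ge\frac1{2M}.$$
Since $\tau=\mu_u/q$ is within $\lambda/6$ of $t_u$, we have $1/(3M)\le\tau\le18$. Therefore $a^u=\theta/\tau$ satisfies (5), and $c_M\le\|a^u\|_\Sigma\le C_M$. The same holds for $v$. The error bound now follows from (3), Lemma 12, (16) and $\sigma_{uv}\ge1/(2M)$.

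For the limit, condition on $a^u$ and $a^v$. The products $(x^Ta^u)(x^Ta^v)$ are independent, with variance
$$V=\|a^u\|_\Sigma^2\|a^v\|_\Sigma^2+\langle a^u,a^v\rangle_\Sigma^2\ge c_M$$
and fourth moment at most $CV^2$. The Berry–Esseen theorem applies uniformly, and $\widehat V/V\to1$ in probability by Chebyshev's inequality. By Lemma 12, the bias is $o(n^{-1/2})$ with probability tending to one. ∎

## Appendix C. Lower Bounds

Let $P$ be the law of the sample under a model with $\Omega_{uv}=0$. Let $Q$ be a mixture of sample laws under models with $|\Omega_{uv}|\ge2\delta$. Under one of these models, any given estimator errs by at least $\delta$ with probability at least $(1-\mathrm{TV}(P,Q))/2$. We use the standard inequalities (Tsybakov (2009))
$$1-\mathrm{TV}(P,Q)\ge\tfrac12e^{-\mathrm{KL}(Q\|P)},\qquad\mathrm{KL}(Q\|P)\le\log\big(1+\chi^2(Q\|P)\big).$$

### C.1 Proof of Theorem 5

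**Proof** Let $P$ correspond to $\Sigma=\mathrm{Id}$. Let $Q$ correspond to $\Sigma=\mathrm{Id}+\Delta$, where $\Delta$ is random and $\|\Delta\|\le1/2$. In all these models $\sigma_{12}\le2$. If $\Delta'$ is an independent copy of $\Delta$, Gaussian integration gives
$$1+\chi^2(Q\|P)=\mathbb E\det(\mathrm{Id}-\Delta\Delta')^{-n/2}.\tag{17}$$
It suffices to give, for each of the three terms, a construction in which (17) is bounded.

*The term $n^{-1/2}$.* Take $\Delta=\theta(e_1e_2^T+e_2e_1^T)$ with $\theta=1/(2\sqrt n)$. The graph is a single edge, and $|\Omega_{12}|\ge\theta$. The value of (17) is $(1-\theta^2)^{-n}\le e^{1/2}$.

*The term $K\log p/n$.* Let $S$ be a uniform $K$-subset of $\{3,\dots,p\}$. Put $\theta^2=\log p/(12n)$, $x=\theta\mathbf 1_S$, $f=(e_1+e_2)/\sqrt2$ and $\Delta=fx^T+xf^T$. With $s=K\theta^2\le1/12$, we have $\Omega_{12}=s/(2(1-s))$. All edges lie within $S\cup\{1,2\}$, so the graph is strongly $K$-separable.

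The moment generating function of the hypergeometric variable $|S\cap S'|$ is at most that of the corresponding binomial (Hoeffding (1963)). So (17) equals
$$\mathbb E(1-\theta^2|S\cap S'|)^{-n}\le\mathbb E\,p^{|S\cap S'|/6}\le\exp\Big(\frac{K^2p^{1/6}}{p-2}\Big)\le e^3.$$

*The term $\rho$.* Partition $\{3,\dots,p\}$ into sets $A$ and $B$, each of size at least $n^2$. Let $x\in\mathbb R^A$ and $y\in\mathbb R^B$ each have $n^2$ fixed coordinates equal to independent uniform signs times $1/n$, and all other coordinates zero. With $\eta=1/6$ and $t=\eta\rho$, take
$$\Delta=\eta(e_1x^T+xe_1^T+e_2y^T+ye_2^T)+t(xy^T+yx^T).$$
Then $\|\Delta\|\le1/3$. On the orthonormal system $(e_1,x,y,e_2)$, the matrix $\Sigma$ is tridiagonal, and
$$|\Omega_{12}|=\frac{\eta^2t}{(1-\eta^2)^2-t^2}\ge\frac{\rho}{216}.$$
At $t=0$, the precision matrix is block diagonal with blocks $A\cup\{1\}$ and $B\cup\{2\}$. Introducing $t$ changes it by at most $9t/4$ in norm, and its eigenvalues stay at least $3/4$. So the split $(A,\emptyset,B)$ has leak at most $3t\le\rho$.

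Put $\alpha=x^Tx'$ and $\alpha'=y^Ty'$. A $4\times4$ determinant computation gives
$$\det(\mathrm{Id}-\Delta\Delta')^{1/2}=(1-\eta^2\alpha)(1-\eta^2\alpha')-t^2\alpha\alpha'\ge1-2\eta^2(|\alpha|+|\alpha'|).$$
The variables $\alpha,\alpha'$ are independent averages of $n^2$ independent signs. Hence (17) is at most $(\mathbb Ee^{n|\alpha|})^2\le4e$. ∎

### C.2 Proof of Theorem 8

**Proof** Nodes outside the $N$ paths are taken to be independent standard Gaussians. Suppose first that path $i$ has a single interior variable $Z_i$. Let $X_u,X_v$ be independent standard Gaussians, and put $G=(X_u+X_v)/\sqrt2$. Let $Z_i$ equal $x_iG$ plus independent standard Gaussian noise.

Under $P$, take $x=0$. Under $Q$, let the $x_i$ be independent uniform signs times $\theta$, where $s=N\theta^2=\min\{1,\sqrt N/n\}$. Then $\Omega_{uv}=s/2$ and $\sigma_{uv}=1+s/2$.

Condition on the observations of $(X_u,X_v)$, which have the same law under $P$ and $Q$. Let $\mathbf g\in\mathbb R^n$ hold the values of $G$. The conditional value of $1+\chi^2$ is $\cosh(\theta^2\|\mathbf g\|^2)^N$. Therefore
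$$\mathrm{KL}(Q\|P)\le\tfrac12N\theta^4\,\mathbb E\|\mathbf g\|^4\le\tfrac32s^2n^2/N\le\tfrac32.$$

In general, let path $i$ have interior variables $Z_{i,1},\dots,Z_{i,r_i}$. Define the precision matrix by the quadratic form
$$X_u^2+X_v^2+\|x\|^2G^2+\sum_i\Big[Z_{i,1}^2-\sqrt2\,x_i(X_uZ_{i,1}+X_vZ_{i,r_i})+\zeta^{-2}\sum_{j<r_i}(Z_{i,j+1}-Z_{i,j})^2\Big].$$
Its graph is a subgraph of $\mathcal H$, and $\Omega_{uu},\Omega_{vv},\Omega_{uv}$ are the same as before.

Use $X_u$, $X_v$, the $Z_{i,1}$ and the scaled differences $(Z_{i,j+1}-Z_{i,j})/\zeta$ as coordinates. This change of variables does not depend on $x$. As $\zeta\to0$, the form converges to the previous one plus the sum of the squared scaled differences. There are finitely many values of $x$, so for small $\zeta$ all the forms are positive definite. Moreover, $\mathrm{TV}(P,Q)$ converges to its previous value. Taking $\zeta$ small completes the proof. ∎
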